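\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\K}{\mathcal K}
\newcommand{\X}{\mathcal X}
\newcommand{\G}{\mathcal G}
\newcommand{\Lo}{\mathcal L}
\newcommand{\Up}{\mathcal U}
\newcommand{\Us}{\mathcal U^{\circ}}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\fZ}{f_{\rm Z}}
\newcommand{\cg}{c_{\rm gen}}

\title{Adaptive NOVA: Sharp Limits of Discovery Rate and Cost\\ under Arbitrary Retraining}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

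\begin{abstract}
Does the cost law of AI-driven discovery survive when the generator reacts to
what it finds? In the NOVA model of Avestimehr, Duffy and M\'edard, a Zipf
exposure tail with exponent $\alpha>1$ makes the expected number of discoveries
grow as the $1/\alpha$ power of the total exposure $E$. This was proved, up to
unspecified constants, for schedules fixed in advance and for one anchored
retraining rule. We prove it for every adaptive generator and verifier, almost
surely, and with optimal constants. If the artifact of rank $j$ receives a share
of about $cj^{-\alpha}$ of the exposure, the number of discoveries divided by
$(cE)^{1/\alpha}$ is asymptotically confined between
\[
\kappa_-=\max_{b>0}\int_0^b e^{x-b}x^{-1/\alpha}\,dx
\qquad\text{and}\qquad
\kappa_+=\frac{\alpha^{1+1/\alpha}}{\alpha-1}.
\]
Anchored retraining attains every value strictly between them, whereas
independent sampling always gives $\Gamma(1-1/\alpha)$. When exposure grows
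linearly, the cost actually paid for the $D$-th discovery is $\Theta(D^\alpha)$,
almost surely and in every $L^p$ with $p<\infty$.

These results follow from time-uniform occupancy bounds that require no tail
assumption. The same bounds give the exact range of discovery rates for every
smooth Zipf-type exposure profile, and a necessary and sufficient condition for
discovery to continue forever.
\end{abstract}

\section{Introduction}
\label{sec:intro}

How many distinct discoveries does a given amount of search buy? For independent
draws from one distribution, occupancy theory gives a precise answer
\citep{karlin1967}. A system that retrains on its verified outputs is different,
because each success changes where it looks next. \citet{nova2026} introduced
NOVA as a model of such systems and derived the cost law
$R_{\rm cum}(D)=\Theta(\cg D^\alpha)$ from a Zipf condition on cumulative
exposure. Their theorem on Zipf discovery rate and cost scaling concerns a
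schedule that is fixed in advance, and a separate corollary treats retraining
that stays uniformly comparable to a Zipf base distribution. They point out that
the occupancy identity behind the theorem is unavailable for general feedback,
and that the cost law inverts an expectation and makes no claim about the time
of the $D$-th discovery.

Several questions remain. Is the Zipf condition sufficient when the schedule is
arbitrary? Does the law describe a single run? Can two systems with the same
exposure profile discover at different speeds, and how different can they be?
This paper answers all of them.

\subsection{Overview and Contributions}

An adaptive system can decide whether exposure reaches an artifact before or
after its discovery. The exposure profile therefore determines an interval of
possible discovery counts, and we compute its endpoints.

\textbf{Occupancy under arbitrary feedback.}
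Theorem~\ref{thm:envelope} bounds the number of discoveries above and below by
explicit functionals of the realized exposure profile, at all times at once, with
an error of square-root order up to a logarithm. Nothing is assumed about the
generator, the verifier or the tail.

\textbf{The Zipf law for every adaptive loop.}
Theorem~\ref{thm:zipf} removes from the NOVA scaling theorem the fixed schedule,
the independence assumptions and the common acceptance probability. It gives
explicit constants, holds almost surely, and controls all moments of the hitting
time.

\textbf{Optimality.}
Theorem~\ref{thm:attain} and Corollary~\ref{cor:optimal} show that neither
constant can be improved, even within anchored retraining. For $\alpha=2$, two
loops whose ranked exposures agree asymptotically at every rank can pay costs
that differ by a factor of $6.8$. We find the exact range for every smooth
Zipf-type profile as well.

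\textbf{Lock-in under a fading anchor.}
As an application, Corollary~\ref{cor:fading} gives a series test for lock-in
under archive reinforcement with a time-varying anchor, together with the
discovery rate when lock-in does not occur.

\subsection{Related Work}

The closest work is \citet{nova2026}, whose model and Zipf assumption we adopt.
The proofs draw on three other areas.

\textbf{Occupancy and species sampling.}
For independent draws with probabilities $p_j\sim cj^{-\alpha}$, the number of
distinct values among $n$ draws is almost surely asymptotic to
$\Gamma(1-1/\alpha)(cn)^{1/\alpha}$ \citep{karlin1967,gnedin2007}.
\citet{benhamou2017} give concentration bounds in that setting. Particular
reinforced schemes are analyzed by \citet{bassetti2010} and \citet{tria2014},
and adaptive choice among fixed samplers by \citet{bubeck2013}. Here the
sampling rule is unrestricted and only its exposure profile is specified.

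\textbf{Domination and decoupling.}
The upper expectation bound in Theorem~\ref{thm:envelope}(i) is the inequality
of \citet{lenglart1977}, summed over artifacts. Accordingly, $\kappa_+$ equals
the constant $p^{-p}/(1-p)$ of its moment form at $p=1/\alpha$, which
\citet{geiss2021} proved sharp for general dominated processes. That result does
not say what a family of discovery indicators with a prescribed profile can
achieve; for general profiles in the sparse regime, Lenglart's bound can in fact
be lowered. The factor-two comparison of maxima of tangent sequences
\citep{hitczenko1988,delapena1999} already yields the order of magnitude of the
\emph{expected} count under feedback. Our contribution is the pathwise law, its
exact envelopes and their attainment. For concentration we use the standard
exponential supermartingale for bounded adapted sums \citep{freedman1973}; see
\citet{sharp2026} for recent sharp tail bounds. Such bounds compare the count
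with its compensator, which depends on the discovery times and is not a function
of the exposure profile.

\textbf{Stopping with a prescribed law.}
Deciding how long to expose an artifact, subject to a given distribution of
final exposures, is a distribution-constrained stopping problem. Such problems
were studied for Brownian motion by \citet{bayraktar2019} and
\citet{beiglboeck2018}. This viewpoint suggested our extremal rules, although we
use none of their theorems.

\section{Problem Formalization: Adaptive Exposure}
\label{sec:model}

Let $\X$ be a countable space of candidates and $\K\subseteq\X$ its valid part.
The archive starts empty and never loses an accepted artifact. Each candidate
costs $\cg$ to generate.

\paragraph{The adaptive loop.}
We count time in candidates. Let $(\G_n)_{n\ge0}$ be a filtration and $(Y_n)$ an
adapted sequence in $\K\cup\{\dagger\}$. Here $Y_n$ is the $n$-th candidate if it
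is valid and accepted, and $Y_n=\dagger$ otherwise. Put
\[
q_n(k)=\Pr(Y_n=k\mid\G_{n-1}),\qquad
\tau_k=\inf\{n:Y_n=k\},\qquad
D_n=\#\{k:\tau_k\le n\}.
\]
Any such sequence is an \emph{adaptive loop}. In NOVA, iteration $t\ge0$ draws
$N$ candidates from a generator $Q_t$ and accepts a valid $k$ with probability
$r_{t,k}$, independently given the past. This is the case
$q_n(k)=r_{t,k}Q_t(k)$ for $Nt<n\le N(t+1)$. The general definition also allows
varying batch sizes, correlated verdicts, and false positives that influence
later generation.

\paragraph{Anchored retraining.}
Given a positive base distribution $B$, parameters $\eta>0$ and $\lambda\ge0$,
and a score $s_t$ determined by the history through iteration $t$, the retraining
rule of \citet{nova2026} is
\begin{equation}
\label{eq:update}
Q_{t+1}(x)\ \propto\ \bigl(Q_t(x)\,B(x)^{\lambda}\,e^{\eta s_t(x)}\bigr)^{1/(1+\lambda)}.
\end{equation}
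We call a NOVA loop \emph{anchored} if it follows \eqref{eq:update} with
$\lambda>0$, and the oscillations of $\log(Q_0/B)$ and of all the $s_t$ are
bounded by a deterministic constant. Their anchoring theorem states that there is
then a deterministic $C$ with
\begin{equation}
\label{eq:anchor}
e^{-C}B(x)\le Q_t(x)\le e^{C}B(x)\qquad\text{for all $t$ and $x$.}
\end{equation}

\paragraph{Key quantities.}
The exposure of $k$, the total exposure and the \emph{exposure profile} are
\[
\Lambda_{n,k}=\sum_{i\le n}q_i(k),\qquad
E_n=\sum_{k\in\K}\Lambda_{n,k}\le n,\qquad
\nu_n(x)=\#\{k:\Lambda_{n,k}>x\}\quad(x>0).
\]
All three are random and include exposure received after discovery. We write
$\Lambda_{n,(1)}\ge\Lambda_{n,(2)}\ge\cdots$ for the ranked exposures. The
ranking may depend on $n$ and on the history. A run is \emph{sparse} if
$h_n=\sup\{q_n(k):\tau_k\ge n\}$ tends to zero.

For a nonincreasing $\nu:(0,\infty)\to[0,\infty)$ that is integrable near zero,
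and for $b>0$, define
\[
\Psi(\nu)=\int_0^\infty e^{-x}\nu(x)\,dx,\qquad
\Lo_b(\nu)=\int_0^b e^{x-b}\nu(x)\,dx,\qquad
\Up_b(\nu)=\nu(b)+\int_0^b\nu(x)\,dx .
\]
Thus $\Psi_n:=\Psi(\nu_n)=\sum_k(1-e^{-\Lambda_{n,k}})$ is the classical Poisson
occupancy formula. The three \emph{envelopes} are
\[
\Lo(\nu)=\sup_{b>0}\Lo_b(\nu),\qquad
\Up(\nu)=\inf_{b>0}\Up_b(\nu),\qquad
\Us(\nu)=\int_0^\infty\inf_{0<y\le x}e^{y-x}\nu(y)\,dx .
\]
They are positively homogeneous, and Appendix~\ref{app:occupancy} checks that
\begin{equation}
\label{eq:order}
\tfrac12\Psi\le\Lo\le\Psi\le\Us\le\Up\le2\Psi .
\end{equation}

\section{Occupancy and Lock-In under Arbitrary Feedback}
\label{sec:occupancy}

We first bound the number of discoveries without any tail assumption, and then
use the bounds to decide when discovery stops.

\subsection{Envelopes for the Number of Discoveries}

\begin{theorem}[Adaptive Occupancy Envelopes]
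\label{thm:envelope}
Every adaptive loop has the following properties, for every $z>0$.

\textbf{(i) Fixed level.} For $b>0$ and $n\ge0$,
$\E\Lo_b(\nu_n)\le\E D_n\le\E\Up_b(\nu_n)$. For $\theta\in(0,1]$, each of
\[
D_n\ge(1-\theta)\Lo_b(\nu_n)-z/\theta\ \ \text{for all }n,
\qquad
D_n\le(1+\theta)\Up_b(\nu_n)+z/\theta\ \ \text{for all }n
\]
holds with probability at least $1-e^{-z}$.

\textbf{(ii) All levels and all times.} Let $\ell_n=z+4\log(2+\Psi_n)$ and
$\Delta_n=7\sqrt{\Psi_n\ell_n}+\ell_n$. With probability at least $1-e^{-z}$,
\[
\Lo(\nu_n)-\Delta_n\le D_n\le\Up(\nu_n)+\Delta_n\qquad\text{for all }n .
\]

\textbf{(iii) Sparse runs.} Almost surely on $\{h_n\to0,\ \Psi_n\to\infty\}$,
\[
\limsup_{n\to\infty}D_n/\Us(\nu_n)\le1 .
\]
\end{theorem}

Appendix~\ref{app:occupancy} contains the proof. The idea is to weight each
discovery by a function of the exposure at which it occurred. With exponential
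weights, the part of each discovery left uncounted pays for any exposure that the
artifact may receive afterwards.

Almost every run satisfies part (ii) for some integer $z$. Together with
\eqref{eq:order}, this proves the following.

\begin{corollary}[Criterion for Unending Discovery]
\label{cor:two}
Almost surely, $D_n\to\infty$ if and only if $\Psi_n\to\infty$, and in that case
\[
\tfrac12\le\liminf_n D_n/\Psi_n\le\limsup_n D_n/\Psi_n\le2 .
\]
\end{corollary}

\begin{remark}[Extreme cases]
Both constants are attained. Propose the $j$-th artifact with probability $1/j$
per draw, and nothing else valid, until it is accepted; then move to the next.
The final exposures are independent and tend in law to a unit exponential, so
$\Psi_n/D_n\to1/2$ by the strong law. Alternatively, in round $j$ draw once
uniformly from $j$ unexposed artifacts and repeat the outcome $j$ times. The
round adds $1$ to $D_n$ and $2+o(1)$ to $\Psi_n$.

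Sparsity is needed in Theorem~\ref{thm:envelope}(iii). A loop that enumerates
$\K$ deterministically has $D_n=\Up(\nu_n)=n$, while
$\Us(\nu_n)=(1-e^{-1})n$.
\end{remark}

\subsection{Lock-In under a Fading Anchor}

\citet{nova2026} contrast $\lambda=0$ with a fixed $\lambda>0$. For archive
reinforcement, Corollary~\ref{cor:two} settles every schedule in between.

\begin{corollary}[Series Test for Lock-In]
\label{cor:fading}
Run \eqref{eq:update} from $Q_0=B$ with deterministic weights $\lambda_t\ge0$,
where $s_t$ is the indicator of the archive after iteration $t$. Suppose that
there are no false positives, that $r_{t,k}\ge r_{\min}>0$, and that
$\K=\{k_1,k_2,\dots\}$ with $B(k_j)\asymp j^{-\alpha}$ and $\alpha>1$. Set
\[
C_0=0,\qquad C_{t+1}=\frac{C_t+\eta}{1+\lambda_t},\qquad
A_T=N\sum_{t<T}e^{-C_t}.
\]
If $A_\infty<\infty$, then almost surely only finitely many artifacts are
discovered. If $A_\infty=\infty$, then almost surely every valid artifact is
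discovered and $D_{NT}=\Theta(A_T^{1/\alpha})$, with constants that may depend on
the run.

For $\lambda_t=\lambda/\log(t+2)$, the count $D_{NT}$ is therefore of order
$T^{(1-\eta/\lambda)/\alpha}$ if $\lambda>\eta$, of order $(\log T)^{1/\alpha}$
if $\lambda=\eta$, and bounded if $0<\lambda<\eta$.
\end{corollary}

We prove this in Appendix~\ref{app:fading}.

\section{Discovery Rate and Cost with Optimal Constants}
\label{sec:zipf}

Fix $\alpha>1$, and write $\beta=1/\alpha$ and $\fZ(x)=x^{-\beta}$. The function
$e^yy^{-\beta}$ decreases up to $y=\beta$ and increases afterwards, so
$\Us(\fZ)=\Up_\beta(\fZ)$. By \eqref{eq:order} the two upper envelopes agree on
$\fZ$. Define
\[
\kappa_-=\Lo(\fZ)=\max_{b>0}\int_0^be^{x-b}x^{-\beta}\,dx,
\qquad
\kappa_+=\Up(\fZ)=\Us(\fZ)=\frac{\beta^{-\beta}}{1-\beta}.
\]
The maximum exists because the integral vanishes as $b\to0$ and as $b\to\infty$.
Karlin's constant $\Psi(\fZ)=\Gamma(1-\beta)$ lies between $\kappa_-$ and
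$\kappa_+$.

\subsection{The Zipf Law for Every Adaptive Loop}

We impose the tail condition of \citet{nova2026} on the realized exposures. It is
needed only at the ends of batches.

\begin{assumption}[Zipf Exposure]
\label{asm:zipf}
There are constants $0<c_1\le c_2$ and positive integers $N,n_0,j_0$ such that,
almost surely, for every multiple $n\ge n_0$ of $N$,
\[
c_1E_n\,j^{-\alpha}\le\Lambda_{n,(j)}\le c_2E_n\,j^{-\alpha}
\qquad\text{for all }j\ge j_0 .
\]
\end{assumption}

Let $n_D=\inf\{n:D_n\ge D\}$, so that $R(D)=\cg n_D$ is the cost paid up to the
$D$-th discovery.

\begin{theorem}[Sharp Adaptive Zipf Law]
\label{thm:zipf}
Consider any adaptive loop that satisfies Assumption~\ref{asm:zipf}.

\textbf{(i) Expected count.} For every multiple $n\ge n_0$ of $N$,
\[
\kappa_-c_1^\beta\,\E[E_n^\beta]-j_0\le\E D_n\le\kappa_+c_2^\beta\,\E[E_n^\beta]+2j_0 .
\]

\textbf{(ii) Almost-sure count.} Almost surely on $\{E_n\to\infty\}$,
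\[
\kappa_-c_1^\beta\le\liminf_n\frac{D_n}{E_n^\beta}
\le\limsup_n\frac{D_n}{E_n^\beta}\le\kappa_+c_2^\beta .
\]

\textbf{(iii) Realized cost.} Suppose also that $\mu_1n\le E_n\le\mu_2n$ almost
surely for $n\ge n_0$, with constants $\mu_1,\mu_2>0$. As $D\to\infty$, the limit
points of $R(D)/(\cg D^\alpha)$ almost surely lie in
\[
\left[\frac1{\kappa_+^\alpha c_2\mu_2},\ \frac1{\kappa_-^\alpha c_1\mu_1}\right].
\]
So do the limit points of its $L^p$ norm, for every $p\in[1,\infty)$. In
particular, $\E R(D)=\Theta(\cg D^\alpha)$.
\end{theorem}

\begin{proof}
At the times covered by Assumption~\ref{asm:zipf}, counting ranks gives
\[
(c_1E_n/x)^\beta-j_0\le\nu_n(x)\le(c_2E_n/x)^\beta+j_0\qquad(x>0).
\]
Let $b$ attain the maximum that defines $\kappa_-$. Since $\Lo_b(1)\le1$ and
$\Up_\beta(1)\le2$,
\begin{equation}
\label{eq:zipfenv}
\Lo_b(\nu_n)\ge\kappa_-(c_1E_n)^\beta-j_0,\qquad
\Up_\beta(\nu_n)\le\kappa_+(c_2E_n)^\beta+2j_0 .
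\end{equation}
Part (i) now follows from Theorem~\ref{thm:envelope}(i).

If $E_n\to\infty$, then $\Psi_n\le\Up_\beta(\nu_n)=O(E_n^\beta)$, so
$\Delta_n=o(E_n^\beta)$ for each $z$. Theorem~\ref{thm:envelope}(ii) and
\eqref{eq:zipfenv} give (ii) along multiples of $N$. Both $D_n$ and $E_n$ change
by at most $N$ between consecutive multiples, which proves (ii).

In (iii), $n_D$ is almost surely finite by (ii). Moreover $n_D\ge D$ and
$D_{n_D}=D$, so the almost-sure claim is (ii) evaluated at $n=n_D$. For the
moments, let $n\ge n_0$ be a multiple of $N$ such that
$M=\kappa_-(c_1\mu_1n)^\beta\ge4D+2j_0$. Apply Theorem~\ref{thm:envelope}(i)
with $\theta=1/2$ and $z=M/8$. With probability at least $1-e^{-M/8}$ we have
$D_n\ge M/4-j_0/2\ge D$. Hence there are $u_0,c'>0$ such that
\[
\Pr(n_D>uD^\alpha)\le\exp(-c'u^\beta D)\qquad\text{for all }u\ge u_0,\ D\ge1 .
\]
The family $(n_D/D^\alpha)^p$ is thus uniformly integrable for each $p$, and the
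almost-sure bounds pass to the $L^p$ norms.
\end{proof}

\begin{remark}[Relation to the NOVA scaling results]
For a fixed schedule, $E_n$ is deterministic and part (i) gives the rate theorem
of \citet{nova2026}. Their lower bounds on valid mass and acceptance give the
linear growth required in part (iii). Their anchored corollary is covered too,
because its hypotheses imply Assumption~\ref{asm:zipf} through
\eqref{eq:anchor}.

If $\K$ is finite and the tail bounds hold for $j_0\le j\le|\K|$, the lower bound
on $\nu_n(x)$ is lost only for $x<x_*:=c_1E_n|\K|^{-\alpha}$. Then
\eqref{eq:zipfenv} holds with $\kappa_-$ replaced by
$\kappa_--x_*^{1-\beta}/(1-\beta)$. The correction vanishes in the
pre-saturation regime $E_n^\beta\ll|\K|$.
\end{remark}

\subsection{Attainability under Anchored Retraining}

One might expect Karlin's constant to return once the generator is anchored and
its exposure profile converges. The next theorem shows that the whole interval
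between the envelopes remains available, and not only for the pure power law.

\begin{definition}[Zipf-Type Shape]
A \emph{Zipf-type shape} is a continuously differentiable function $f$ on
$(0,\infty)$ with $f(\infty)=0$, such that $-x^{1+\beta}f'(x)$ lies between two
positive constants.
\end{definition}

\begin{theorem}[Exact Range of Discovery Rates]
\label{thm:attain}
Let $\X=\K=\{k_1,k_2,\dots\}$ and let verification be perfect. Suppose that
$p_j=B(k_j)$ is nonincreasing and $p_j\sim cj^{-\alpha}$ with $c>0$. Fix $N\ge1$,
$\eta,\lambda>0$ and a Zipf-type shape $f$, and consider the property
\begin{equation}
\label{eq:shape}
\nu_n(x)/(cn)^\beta\to f(x)\qquad\text{for every }x>0 .
\end{equation}

\textbf{(i) Necessity.} For every anchored loop, almost surely on the event
\eqref{eq:shape}, all limit points of $D_n/(cn)^\beta$ lie in
$[\Lo(f),\Us(f)]$.

\textbf{(ii) Sufficiency.} For every $\kappa\in(\Lo(f),\Us(f))$, some anchored
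loop almost surely satisfies both \eqref{eq:shape} and $D_n/(cn)^\beta\to\kappa$.

\textbf{(iii) Pure Zipf shape.} If $f=\fZ$, the loop in (ii) can be chosen with
$Q_0=B$ and
\[
\sup_{j\ge1}\left|\frac{\Lambda_{n,(j)}}{np_j}-1\right|\to0
\qquad\text{almost surely.}
\]
\end{theorem}

\begin{corollary}[Optimality of the Constants]
\label{cor:optimal}
Let $0<c_1<c<c_2$, $\kappa\in(\kappa_-,\kappa_+)$ and $\delta>0$. Some anchored
loop with $E_n=n$ satisfies Assumption~\ref{asm:zipf} with constants $c_1,c_2$,
and has $D_n\sim\kappa(cn)^\beta$ with probability at least $1-\delta$.
Consequently, in no part of Theorem~\ref{thm:zipf} can $\kappa_-$ be increased or
$\kappa_+$ decreased.
\end{corollary}

Both results are proved in Appendix~\ref{app:attain}.

\begin{remark}[What the exposure profile does not reveal]
The loops in Theorem~\ref{thm:attain}(iii) have asymptotically the same ranked
exposures as independent sampling from $B$. The slow ones raise an artifact's
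exposure just after it is found. The fast ones pause artifacts that have been
found and advance those still missing. For $\alpha=2$,
\[
\kappa_-\approx1.082,\qquad\Gamma(1/2)\approx1.772,\qquad
\kappa_+=2\sqrt2\approx2.828,
\]
so their costs can differ by any factor below $(\kappa_+/\kappa_-)^2\approx6.83$.
\end{remark}

\section{Conclusions, Limitations, Broader Impacts, and Future Directions}

Given a Zipf exposure profile, feedback cannot change the exponent of the
discovery law. It can change the leading constant, within an interval that we
have determined exactly. The law holds on individual runs and for the cost that
is actually paid.

\textbf{Limitations.}
Feedback can change the profile itself, and Theorem~\ref{thm:zipf} does not say
which training methods satisfy Assumption~\ref{asm:zipf}. We count valid
discoveries in an archive that never forgets, and we do not bound contamination.
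The extremal scores use $B$ and the discovery times, and their oscillation bound
depends on $\kappa$. They establish optimality and are not proposed as training
methods.

\textbf{Broader impacts.}
A compute forecast that applies an independent-sampling formula to a self-trained
generator can be wrong in either direction, even when the exposure profile is
known exactly. The envelopes give the margin that such a forecast should carry.

\textbf{Open problems.}
\textbf{(1) Limited distortion:} Which constants are attainable under a
prescribed bound on score oscillation?
\textbf{(2) Dense exposure:} What is the exact upper envelope for a general
profile when undiscovered artifacts may receive probabilities of order one?

\begin{thebibliography}{99}
\bibitem[Freedman(1973)]{freedman1973}
D.~Freedman.
Another note on the Borel--Cantelli lemma and the strong law, with the Poisson
approximation as a by-product. \emph{Annals of Probability}, 1, 1973.
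\end{thebibliography}

\newpage
\appendix

\section{Occupancy Proofs}
\label{app:occupancy}

\begin{proof}[Proof of \eqref{eq:order}]
Fubini's theorem gives $\int_0^\infty e^{-b}\Lo_b\,db=\Psi/2$ and
$\int_0^\infty e^{-b}\Up_b\,db=2\Psi$, and hence the two outer inequalities. For
$\nu=\one_{(0,a)}$ we have
$\Lo_b=e^{-b}(e^{a\wedge b}-1)\le1-e^{-a}=\Psi$. Every $\nu$ agrees almost
everywhere with a mixture of such indicators, so $\Lo\le\Psi$. Since
$e^y\nu(y)\ge\nu(x)$ for $y\le x$, we have $\Psi\le\Us$. Taking $y=x\wedge b$ in
the definition of $\Us$ gives $\Us\le\Up_b$.
\end{proof}

For a Borel function $g:[0,\infty)\to[0,1]$, define
\[
S_n(g)=\sum_{k:\,\tau_k\le n}g(\Lambda_{\tau_k,k}),\qquad
\bar S_n(g)=\sum_k\sum_{i\le n\wedge\tau_k}q_i(k)\,g(\Lambda_{i,k}).
\]

\begin{lemma}[Weighted Discovery Counts]
\label{lem:mart}
We have $\E S_n(g)=\E\bar S_n(g)$. For $\theta\in(0,1]$ and $z>0$, each of
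\[
S_n(g)\le(1+\theta)\bar S_n(g)+z/\theta\ \ \text{for all }n,\qquad
S_n(g)\ge(1-\theta)\bar S_n(g)-z/\theta\ \ \text{for all }n
\]
has probability at least $1-e^{-z}$. In particular,
$S_n(g)\le(1+\theta)\bar S_n(g)+O(1)$ almost surely.
\end{lemma}

\begin{proof}
At most one artifact is discovered per step, so the increments $X_i$ of $S_n(g)$
lie in $[0,1]$. Both $\Lambda_{i,k}$ and $\{\tau_k\ge i\}$ are
$\G_{i-1}$-measurable. Hence $\bar X_i=\E[X_i\mid\G_{i-1}]$ is the increment of
$\bar S_n(g)$. For $|u|\le1$, convexity gives
\[
\E[e^{uX_i}\mid\G_{i-1}]\le1+(e^u-1)\bar X_i\le e^{(u+u^2)\bar X_i}.
\]
So $\exp\{uS_n(g)-(u+u^2)\bar S_n(g)\}$ is a nonnegative supermartingale that
starts at $1$. By Ville's maximal inequality, it ever exceeds $e^z$ with
probability at most $e^{-z}$. Take $u=\pm\theta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:envelope}]
Write $a_k=\Lambda_{n\wedge\tau_k,k}$ for the exposure of $k$ stopped at its
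discovery.

\paragraph{Fixed level, upper bound.}
Take $g=\one_{[0,b]}$. A discovered artifact is either counted by $S_n(g)$ or has
exposure above $b$. Thus
\begin{equation}
\label{eq:low-level}
D_n\le S_n(g)+\nu_n(b),\qquad
\bar S_n(g)\le\sum_k(\Lambda_{n,k}\wedge b)=\int_0^b\nu_n .
\end{equation}
Lemma~\ref{lem:mart} gives both upper bounds in (i).

\paragraph{Fixed level, lower bound.}
Take $g(x)=e^{(x\wedge b)-b}$ and $\phi=g-e^{-b}$, so that
$\Lo_b(\nu_n)=\sum_k\phi(\Lambda_{n,k})$. Put $H_n=\sum_k\phi(a_k)$. For
$x\le x'$ we have $0\le\phi(x')-\phi(x)\le(x'-x)g(x')$, and therefore
\[
H_n\le\bar S_n(g),\qquad H_n\le\Lo_b(\nu_n).
\]
The difference $\phi(\Lambda_{n,k})-\phi(a_k)$ is zero if $\tau_k>n$, and is at
most $1-g(a_k)$ if $\tau_k\le n$. Summing over $k$ gives
\[
D_n\ge\Lo_b(\nu_n)+S_n(g)-H_n .
\]
By Lemma~\ref{lem:mart}, $\E[S_n(g)-H_n]\ge0$. Also, with probability at least
$1-e^{-z}$, for all $n$,
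\[
S_n(g)-H_n\ge-\theta H_n-z/\theta\ge-\theta\Lo_b(\nu_n)-z/\theta .
\]
This completes (i).

\paragraph{All levels.}
For an integer $v\ge1$, let $\Pi_v=\{i/v:1\le i\le v^2\}$. We claim that every
$\nu$ satisfies
\begin{equation}
\label{eq:grid}
\max_{b\in\Pi_v}\Lo_b\ge(1-1/v)\Lo,\qquad
\min_{b\in\Pi_v}\Up_b\le(1+1/v)\Up .
\end{equation}
If $b\le v$, round it up to $b'\in\Pi_v$. Then $\Lo_{b'}\ge e^{-1/v}\Lo_b$ and
$\Up_{b'}\le\Up_b+\nu(b)/v\le(1+1/v)\Up_b$. If $b>v$, then
$\nu(v)\le v^{-1}\int_0^v\nu$ gives $\Up_v\le(1+1/v)\Up_b$, and
$\nu(v)\le\Lo_v/(1-e^{-v})$ gives
\[
\Lo_b\le e^{v-b}\Lo_v+(1-e^{v-b})\nu(v)\le\Lo_v/(1-e^{-v}).
\]
Since $e^{-v}\le1/v$, this proves \eqref{eq:grid}.

Apply (i) for every $v\ge1$ and $b\in\Pi_v$, with $\theta=1/v$ and with
$z_v=z+\log(4v^4)$ in place of $z$. The total failure probability is at most
$\sum_v2v^2e^{-z_v}<e^{-z}$. Outside the failure event, for all $n$ and $v$,
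\[
(1-1/v)^2\Lo(\nu_n)-vz_v\le D_n\le(1+1/v)^2\Up(\nu_n)+vz_v .
\]
By \eqref{eq:order}, the error on either side is at most $6\Psi_n/v+vz_v$. Choose
$v=1+\lfloor\sqrt{\Psi_n/\ell_n}\rfloor$. Then
$4v^4\le16(1+\Psi_n)^2\le(2+\Psi_n)^4$, so $z_v\le\ell_n$ and the error is at
most $\Delta_n$. This proves (ii).

\paragraph{Sparse runs: one interval of levels.}
Fix rationals $0<y<y'$, and let $D_n(y,y']$ count the discovered $k$ with
$a_k\in(y,y']$. Take $g(x)=e^{x-y'}\one_{(y,y']}(x)$, and put
$w_k=e^{(a_k\wedge y')-y'}\le1$. Then
\[
D_n(y,y']-S_n(g)\le\sum_{k:\,a_k>y}(1-w_k).
\]
On a sparse run, given $h>0$, choose $n_1$ with $h_i\le h$ for $i>n_1$. The steps
$i\le n_1$ contribute at most $n_1$ to $\bar S_n(g)$. A later nonzero term
belongs to some $k$ with $a_k>y$, and is at most
$e^h\int_{\Lambda_{i-1,k}}^{\Lambda_{i,k}}e^{x-y'}dx$. For each $k$, these
intervals of integration do not overlap and lie in $[y-h,a_k\wedge y']$. Hence
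\[
\bar S_n(g)\le n_1+\sum_{k:\,a_k>y}\bigl(e^hw_k-e^{y-y'}\bigr).
\]
Each of the last two sums has at most $\nu_n(y)$ terms. Lemma~\ref{lem:mart}
therefore gives, almost surely and for every rational $\theta\in(0,1]$,
\[
D_n(y,y']\le\bigl(e^h-e^{y-y'}+\theta e^h\bigr)\nu_n(y)+O(1).
\]
Now $\nu_n(y)\le\Psi_n/(1-e^{-y})$, while $\Psi_n\to\infty$ and $h,\theta$ are
arbitrary. Thus
\begin{equation}
\label{eq:interval}
D_n(y,y']\le(1-e^{y-y'})\,\nu_n(y)+o(\Psi_n).
\end{equation}
The same bound is trivial for $y'=\infty$. Similarly, by \eqref{eq:low-level}, at
most $\int_0^y\nu_n+o(\Psi_n)$ discovered artifacts have $a_k\le y$.

\paragraph{Sparse runs: assembling the intervals.}
Fix an integer $v\ge2$, and let $\delta=1/v$ and
$\Pi=\{i\delta^2:v\le i\le v^3\}$. For the current $n$, define
\[
\omega(x)=\inf_{0<y\le x}e^y\nu_n(y),\qquad
\omega_\Pi(x)=\min_{y\in\Pi,\ y\le x}e^y\nu_n(y)\quad(x\ge\delta).
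\]
Cut $(\delta,\infty)$ at the points where $\omega_\Pi$ drops, and add
\eqref{eq:interval} over the pieces. The pieces depend on $n$, but they come from
a fixed finite family. We obtain
\[
D_n\le\int_0^\delta\nu_n+\int_\delta^\infty e^{-x}\omega_\Pi(x)\,dx+o(\Psi_n).
\]
It remains to compare this with $\Us=\Us(\nu_n)=\int_0^\infty e^{-x}\omega(x)\,dx$.
Rounding $y$ up to $\Pi$ shows that
$\omega_\Pi(x+\delta^2)\le e^\delta\omega(x)$ for $\delta\le x\le v$. Also
$\nu_n\le\omega$, and $\omega$ is nonincreasing. Consequently
\begin{gather*}
\int_0^\delta\nu_n+\int_{\delta+\delta^2}^{v+\delta^2}e^{-x}\omega_\Pi(x)\,dx\le e^\delta\Us,
\qquad
\int_\delta^{\delta+\delta^2}e^{-x}\omega_\Pi(x)\,dx\le\delta^2\nu_n(\delta)\le\delta e^\delta\Us,\\
\int_{v+\delta^2}^\infty e^{-x}\omega_\Pi(x)\,dx\le e^{\delta-v}\omega(v)
\le\frac{e^\delta\Us}{e^v-1}\le\delta e^\delta\Us .
\end{gather*}
Since $\Psi_n\le\Us(\nu_n)$, we get
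$\limsup_nD_n/\Us(\nu_n)\le e^\delta(1+2\delta)$. Letting $v\to\infty$ proves
(iii).
\end{proof}

\section{Fading-Anchor Proof}
\label{app:fading}

\begin{proof}[Proof of Corollary~\ref{cor:fading}]
Write $Q_t=Be^{G_t}/Z_t$, where $G_0=0$,
$G_{t+1}=(G_t+\eta s_t)/(1+\lambda_t)$, and $Z_t$ normalizes. Then
$0\le G_t\le C_t$, and $G_t$ vanishes outside the archive. We have $Q_t=B$ until
the first acceptance, so almost surely some $k_*$ is archived. From then on,
$C_t-G_t(k_*)$ is nonincreasing. Since
$B(k_*)e^{G_t(k_*)}\le Z_t\le e^{C_t}$, almost every run has
$Z_t\asymp e^{C_t}$.

Using auxiliary coins, keep each accepted occurrence of $k$ in iteration $t$ with
probability $e^{-G_t(k)}$, and otherwise record $\dagger$. This changes no
discovery time. The thinned sequence is an adaptive loop with
$q_n(k)=r_{t,k}B(k)/Z_t$. Its exposures satisfy $\Lambda_{NT,k}\asymp A_TB(k)$,
uniformly in $k$ and $T$. As $A_T\ge1$ for $T\ge1$,
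\[
\Psi_{NT}\asymp\sum_j\min\{1,A_Tj^{-\alpha}\}\asymp A_T^{1/\alpha}.
\]
Corollary~\ref{cor:two} gives both claims about $D_{NT}$. For coverage, note that
$\one\{\tau_k>n\}e^{\Lambda_{n,k}}$ is a nonnegative supermartingale, because
$(1-q)e^q\le1$. It is therefore almost surely bounded, so
$\Lambda_{n,k}\to\infty$ forces $\tau_k<\infty$.

Finally let $\lambda_t=\lambda/\log(t+2)$ and $d_t=\eta/\lambda_t-C_t$. Then
\[
d_{t+1}=\frac{d_t}{1+\lambda_t}+\frac\eta\lambda\log\frac{t+3}{t+2}.
\]
For some $K\ge d_0$, the last term is at most $K\lambda_t/(1+\lambda_t)$ for all
$t$. Induction gives $0\le d_t\le K$. Hence
$e^{-C_t}\asymp(t+2)^{-\eta/\lambda}$, and summing gives the three cases.
\end{proof}

\section{Attainability Proofs}
\label{app:attain}

A Zipf-type shape satisfies $f(x)\asymp x^{-\beta}$, and the derivative of
$f^{-\alpha}$ lies between two positive constants. We use both facts below.

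\subsection{Necessity}

\begin{proof}[Proof of Theorem~\ref{thm:attain}(i)]
By the lower bound in \eqref{eq:anchor}, every artifact is almost surely
discovered. By the upper bound, it follows that $h_n\to0$. The two bounds also
give $\Psi_n\asymp n^\beta$ and $f_n:=\nu_n/(cn)^\beta\le C'\fZ$ for a constant
$C'$.

Suppose that $f_n\to f$ pointwise. Fatou's lemma, applied to each $\Lo_b$, gives
$\liminf_n\Lo(f_n)\ge\Lo(f)$. The integrand of $\Us(f_n)$ is dominated by that of
$\Us(C'\fZ)$, and its upper limit is at most the integrand of $\Us(f)$. So
$\limsup_n\Us(f_n)\le\Us(f)$. Parts (ii) and (iii) of
Theorem~\ref{thm:envelope} finish the proof.
\end{proof}

\subsection{Construction}

We will let $k_j$ reach exposure $x$ when $np_j$ reaches $W(x)^{-\alpha}$, where
the decreasing function $W$ may react to the discovery of $k_j$. The mean of $W$
will determine the profile, and its values before discovery will determine the
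rate. Throughout, $\xi$ is a unit exponential variable, which represents the
exposure at discovery.

\begin{proof}[Proof of Theorem~\ref{thm:attain}(ii)]
The proof has five steps.

\paragraph{Step 1: two extremal plans.}
A \emph{plan} is a measurable function $V(x,\xi)\ge0$, nonincreasing in $x>0$,
such that $\E V(x,\xi)=f(x)$ and $V(x,\xi)=V_*(x)$ whenever $\xi>x$, for some
continuous $V_*$. Its \emph{value} is $\int_0^\infty e^{-x}V_*(x)\,dx$. Convex
combinations of plans are plans.

For the fast plan, set
\[
V_*(x)=\min_{0<y\le x}e^yf(y),\qquad
\varphi(x)=\log\frac{V_*(x)}{f(x)}\in[0,x],\qquad
V(x,\xi)=V_*(x)\one\{\xi>\varphi(x)\}.
\]
For $x<x'$ we have $V_*(x')\ge\min\{V_*(x),e^xf(x')\}$. Dividing by
$f(x')\le f(x)$ gives $\varphi(x')\ge\min\{\varphi(x),x\}=\varphi(x)$. So $V$ is
nonincreasing in $x$. Its mean is $V_*e^{-\varphi}=f$, and its value is $\Us(f)$.

For the slow plan, let $d(x)=\Lo_x(f)$ and $w=e^x(f-d)$. Then $d'=f-d$ and
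$w'=e^xf'$, so $w$ decreases strictly from $+\infty$ to $-\infty$. Its zero $b$
maximizes $d$, and $d(b)=f(b)=\Lo(f)$. Set
\[
V_*=\max\{w,0\},\qquad V(x,\xi)=V_*(x\wedge\xi)\min\{1,f(x)/f(b)\}.
\]
This is nonincreasing in $x$, and it equals $V_*(x)$ when $\xi>x$. For $x\le b$,
\[
\E V_*(x\wedge\xi)=\int_0^xd'+f(x)-d(x)=f(x),
\]
and for $x>b$ this expectation is $d(b)=f(b)$. Hence $V$ is a plan, with value
$\int_0^bd'=\Lo(f)$.

\paragraph{Step 2: finitely many regular branches.}
Fix a plan and $\varepsilon\in(0,1)$. Define $x_0=\varepsilon<x_1<\cdots$ by
$f(x_i)=e^{-i\varepsilon}f(\varepsilon)$, and let $m$ be the first index with
$x_m\ge1/\varepsilon$. The \emph{type} $\zeta$ is the least $i<m$ with
$\xi\le x_i$, or $m$ if there is none. Put $\pi_\ell=\Pr(\zeta=\ell)$, and for
$0\le i<m$ define
\[
r(x)=\E\bigl[V(x,\xi)\one\{\xi\le\varepsilon\}\bigr],\qquad
\bar V_i=\E\bigl[V(x_i,\xi)\one\{\xi>\varepsilon\}\mid\zeta\bigr]+r(x_i).
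\]
The variables $\bar V_i$ are nonincreasing in $i$ and have means $f(x_i)$. On
$\{\zeta>i\}$ we have $\bar V_i=V_*(x_i)+r(x_i)$. Since
$f(\varepsilon)=e^{-\varepsilon}V_*(\varepsilon)+r(\varepsilon)$, we also have
$\bar V_0\le e^\varepsilon f(x_0)$.

Set $W(x_0)=f(x_0)$ and, for $1\le i\le m$,
\begin{equation}
\label{eq:W}
W(x_i)=\varepsilon f(x_i)+(1-\varepsilon)
\left[f(x_m)+\left(1-\frac{f(x_m)}{f(x_i)}\right)e^{-\varepsilon}\bar V_{i-1}\right].
\end{equation}
The bracket is nonincreasing in $i$, is at most $f(x_0)$, and has mean $f(x_i)$.
So $W(x_i)$ is strictly decreasing in $i$, has mean $f(x_i)$, and ends at
$W(x_m)=f(x_m)$. It is constant on $\{\zeta\ge i\}$. On each $[x_{i-1},x_i]$,
interpolate $W$ by an affine function of $f(x)$. Outside $[x_0,x_m]$, put $W=f$.

Let $W_\ell$ be the function $W$ on $\{\zeta=\ell\}$. By construction:
\begin{enumerate}[label=(\alph*),itemsep=1pt]
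\item $\sum_\ell\pi_\ell W_\ell=f$;
\item $W_\ell=W_m$ on $(0,x_\ell]$;
\item $\sigma_\ell=W_\ell^{-\alpha}$ is an increasing bi-Lipschitz bijection of
$(0,\infty)$.
\end{enumerate}

Put $\kappa_\varepsilon=\E W_m(\xi)$. Fix $x$ and let $\varepsilon\to0$. Then
$f(x_m)\to0$, the grid spacing near $x$ tends to zero, and near $x$ we have
$r\le r(x/2)\to0$. So \eqref{eq:W} gives $W_m(x)\to V_*(x)$. By (b),
$W(x)=W_m(x)$ on $\{\xi>x\}$, and hence (a) gives $W_m(x)\le e^xf(x)$.
Monotonicity then gives $W_m(x)\le e\,f(x\wedge1)$. By dominated convergence,
$\kappa_\varepsilon$ tends to the value of the plan.

For small $\varepsilon$, the two plans of Step 1 thus have values of
$\kappa_\varepsilon$ on opposite sides of $\kappa$. For fixed $\varepsilon$,
$\kappa_\varepsilon$ is affine in the plan. We may therefore fix $\varepsilon$ and
a convex combination of the two plans with
\begin{equation}
\label{eq:value}
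\E W_m(\xi)=\kappa .
\end{equation}

\paragraph{Step 3: the generator.}
Let $F_\ell=\sigma_\ell^{-1}$, with $F_\ell(0)=0$, and let $u_i=\sigma_m(x_i)$.
By (b), $F_\ell=F_m$ on $[0,u_\ell]$. Let $M\ge1$ be a bi-Lipschitz constant for
all the $F_\ell$. Choose $J\ge2$ with $M\sum_{j\ge J}p_j\le p_1/2$ and
$Np_J\le u_0$.

For $j\ge J$, write $\tau_j=\tau_{k_j}$, and let
$\hat\tau_j=N\lceil\tau_j/N\rceil$ be the end of the batch in which $k_j$ is
found. Let $\zeta_j$ be the least $i<m$ with $\hat\tau_jp_j\le u_i$, or $m$ if
there is none. At iteration $t$, set
\begin{equation}
\label{eq:generator}
Q_t(k_j)=\frac{F_\ell(N(t+1)p_j)-F_\ell(Ntp_j)}N,\qquad
\ell=\begin{cases}\zeta_j&\text{if }\hat\tau_j\le Nt,\\ m&\text{otherwise.}\end{cases}
\end{equation}
This uses only earlier batches. Put $Q_t(k_j)=p_j$ for $2\le j<J$, and give the
remaining mass to $k_1$.

We have $p_j/M\le Q_t(k_j)\le Mp_j$ for $j\ge2$, and
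$p_1/2\le Q_t(k_1)\le3p_1/2$. So $\log(Q_t/B)$ is uniformly bounded, and so are
the scores
\begin{equation}
\label{eq:scores}
s_t=\frac1\eta\left[(1+\lambda)\log\frac{Q_{t+1}}B-\log\frac{Q_t}B\right].
\end{equation}
With these scores \eqref{eq:update} holds, so the loop is anchored.

If $\hat\tau_j>Nt$ and $\zeta_j<m$, then
$N(t+1)p_j\le\hat\tau_jp_j\le u_{\zeta_j}$. Thus \eqref{eq:generator} is
unchanged if we always take $\ell=\zeta_j$. Summing over $t$ gives
\begin{equation}
\label{eq:exposure}
\Lambda_{n,k_j}=F_{\zeta_j}(np_j)\qquad\text{for $j\ge J$ and $n$ a multiple of $N$.}
\end{equation}

\paragraph{Step 4: the distribution of discovery times.}
For $j\ge J$, on $\{\tau_j\ge i\}$ the probability $q_i(k_j)$ equals a
deterministic number $q_i^*(j)$, given by \eqref{eq:generator} with $\ell=m$. For
distinct $j,j'\ge J$, successive conditioning gives
\begin{align*}
\Pr(\tau_j>n,\ \tau_{j'}>n')
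&=\prod_i\bigl(1-q_i^*(j)\one\{i\le n\}-q_i^*(j')\one\{i\le n'\}\bigr)\\
&\le\Pr(\tau_j>n)\Pr(\tau_{j'}>n').
\end{align*}
So for fixed $u>0$, the indicators $\one\{\tau_jp_j>u\}$ have nonpositive
covariances. Their means tend to $e^{-F_m(u)}$, because $q_i^*(j)\le Mp_j\to0$ and
$\sum_{i\le u/p_j}q_i^*(j)\to F_m(u)$. The average of the first $L$ indicators
has variance at most $1/L$. Chebyshev's inequality and the Borel--Cantelli lemma
give almost-sure convergence along squares, and boundedness extends it to all $L$.

Apply this for all rational $u$. Almost surely, the empirical distribution of the
sequence $(\tau_jp_j)_{j\ge J}$ converges to the continuous law of
$\sigma_m(\xi)$. The same holds for $(\hat\tau_jp_j)$, since $Np_j\to0$. In
particular, $\{j:\zeta_j=\ell\}$ has density $\pi_\ell$.

\paragraph{Step 5: the profile and the rate.}
We use a deterministic fact. If numbers $y_j$ are bounded below by a positive
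constant and their empirical distribution converges to the law of $Z$, then
\begin{equation}
\label{eq:count}
\#\{j:y_j<np_j\}/(cn)^\beta\to\E Z^{-\beta},
\end{equation}
and likewise with $\le$ in place of $<$. Indeed, $\{j:y<np_j\}$ is an initial
segment of length asymptotic to $(cn/y)^\beta$. This proves \eqref{eq:count} when
the $y_j$ take finitely many values. In general, round the bounded numbers
$y_j^{-\beta}$ up and down to a fine finite grid that avoids the atoms of
$Z^{-\beta}$.

By \eqref{eq:exposure}, $\Lambda_{n,k_j}>x$ exactly when
$\sigma_{\zeta_j}(x)<np_j$. So \eqref{eq:count} and (a) give
\[
\nu_n(x)/(cn)^\beta\to\sum_\ell\pi_\ell W_\ell(x)=f(x)
\]
along multiples of $N$, and along all $n$ by monotonicity. This is
\eqref{eq:shape}.

Next fix a rational $\delta>0$. An artifact $k_j$ with $j\ge J$ is discovered by
time $n$ and has $np_j\ge\delta$ exactly when
$\max\{\tau_jp_j,\delta\}\le np_j$. By \eqref{eq:count}, the number of such
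artifacts, divided by $(cn)^\beta$, tends to $\E\min\{W_m(\xi),\delta^{-\beta}\}$.
Every other discovered $k_j$ with $j\ge J$ has exposure at most $M\delta$. By
Lemma~\ref{lem:mart} and \eqref{eq:low-level}, their number is almost surely at
most
\[
2\int_0^{M\delta}\nu_n+O(1)\le C''\delta^{1-\beta}n^\beta+O(1).
\]
Here $C''$ does not depend on $\delta$, because $\nu_n(x)\le C'(cn/x)^\beta$ for
an anchored loop. Letting $\delta\to0$ and using \eqref{eq:value} gives
$D_n/(cn)^\beta\to\kappa$.
\end{proof}

\subsection{The Pure Zipf Shape}

\begin{proof}[Proof of Theorem~\ref{thm:attain}(iii)]
When $f=\fZ$, each $F_\ell$ is the identity outside $I=[x_0,x_m]$ and maps $I$
onto itself. Since $Np_J\le u_0=x_0$, we get $Q_0=B$. Ranked exposures increase
with $n$, so it suffices to consider large multiples $n$ of $N$.

Only $O(n^\beta)$ indices have $np_j\in I$. By \eqref{eq:exposure} and $E_n=n$,
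it follows that $\Lambda_{n,k_1}=np_1+O(n^\beta)$. Replacing this entry by $np_1$
changes all ranked exposures by a factor $1+o(1)$, uniformly in the rank. After
the replacement, the entries with $np_j\notin I$ equal $np_j$ and the others lie
in $I$. So the $j$-th ranked entry is exactly $np_j$ whenever $np_j\notin I$.

For the remaining ranks, $j\sim(cn)^\beta(np_j)^{-\beta}$ uniformly. The
convergence in \eqref{eq:shape} is locally uniform, because the functions are
monotone and the limit is continuous. For each $\delta\in(0,1)$ and all large
$n$, all these ranks therefore satisfy
\[
\nu_n\bigl((1+\delta)np_j\bigr)<j\le\nu_n\bigl((1-\delta)np_j\bigr).
\]
This says that $1-\delta<\Lambda_{n,(j)}/(np_j)\le1+\delta$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:optimal}]
Take $p_j=\min\{a,cj^{-\alpha}\}$ for $j\ge2$, with $a>0$ so small that the
remaining mass $p_1$ is at least $a$. Run the loop just constructed. Choose
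$\gamma\in(0,1)$ with $c_1\le(1-\gamma)^2c$ and $(1+\gamma)^2c\le c_2$. Choose a
multiple $n_0$ of $N$ such that $n_0p_J>2x_0$ and such that, with probability at
least $1-\delta$,
\[
\sup_{n\ge n_0}\ \sup_j\left|\frac{\Lambda_{n,(j)}}{np_j}-1\right|\le\gamma .
\]
Then choose $j_0$ with $n_0p_{j_0}<x_0$ and $|j^\alpha p_j/c-1|\le\gamma$ for
$j\ge j_0$. On every history, $\Lambda_{n_0,(j)}=n_0p_j$ for $j\ge j_0$. So the
bounds of Assumption~\ref{asm:zipf} hold at time $n_0$.

Before each later batch, the exposures at its end are already known. If they would
violate those bounds, switch permanently to the generator $\Lambda_{n,\cdot}/n$,
where $n$ is the current time. This freezes the normalized exposures, so the
modified loop satisfies Assumption~\ref{asm:zipf} on every history. The new
generator is an average of earlier ones, so \eqref{eq:scores} still gives bounded
scores. With probability at least $1-\delta$ no switch occurs, and then
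\[
D_n\sim\kappa(cn)^\beta,\qquad n_D\sim D^\alpha/(\kappa^\alpha c).
\]

Letting $(c,\kappa)$ approach $(c_1,\kappa_-)$ or $(c_2,\kappa_+)$ shows that the
almost-sure bounds of Theorem~\ref{thm:zipf} are optimal. On the exceptional
event, the limit points of $D_n/n^\beta$ and $n_D/D^\alpha$ still lie in the
intervals of that theorem, which do not depend on $\delta$. The powers of
$n_D/D^\alpha$ are uniformly integrable, as shown in its proof. So is
$D_n/n^\beta$, by \eqref{eq:zipfenv} and Theorem~\ref{thm:envelope}(i) with
$\theta=1$. Letting $\delta\to0$ proves optimality of the expectation and moment
bounds.
\end{proof}

\end{document}
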